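\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal methods with inexact oracle of any degree\\ for convex composite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex composite minimization with a first-order oracle whose affine model has error at most $\omega(r)$ at distance $r$ from the query. This family contains the oracle of degree $q$ and the $(\delta,L)$-oracle, and we reduce all of it to nonsmooth optimization. In any norm and on any compact convex domain, a cutting-plane scheme with polynomially decreasing accuracy $\eta_k$ yields a method, independent of $\omega$, with error $\mathcal{O}(\min_{1\le m\le k}m\,\omega(\eta_k/m))$ after $k$ calls. A reverse reduction shows that if the scheme is optimal for Lipschitz functions, then this method is optimal for every convex $\omega$. In the Euclidean setting we obtain the deterministic minimax rate for every $\omega$, hence for every degree. The transition is at $q=1$: below it the rate has three terms, one of which depends on the shape of the domain. We also obtain acceleration without error accumulation, with the radius of the domain replaced by its Gaussian width.
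\end{abstract}

\section{Introduction}

First-order methods are often run with information that is only approximate, or on functions less smooth than their analysis assumes. Inexact oracles describe both situations by one inequality. We consider the composite problem
\begin{equation}\label{eq:prob}
f^*=\min_{x\in\E} f(x):=F(x)+h(x),
\end{equation}
where $h$ is a known closed convex function and the convex function $F$ is available through an oracle. At a point $y$, the $(\delta,L)$-oracle of Devolder, Glineur and Nesterov \cite{DGN14} returns an affine function $\ell_y$ with $0\le F(x)-\ell_y(x)\le \frac L2\|x-y\|^2+\delta$. Nabou, Glineur and Necoara \cite{NGN} attached a degree $q\in[0,2)$ to the error. Their convex oracle has $\ell_y(y)=F(y)$ and
\begin{equation}\label{eq:degq}
0\le F(x)-\ell_y(x)\le \frac L2\|x-y\|^2+\delta\|x-y\|^q\qquad\forall x\in\operatorname{dom}h .
\end{equation}
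For a proximal gradient method and its fast version, started within Euclidean distance $R$ of a solution, they prove rates of order
\begin{equation}\label{eq:old}
\frac{LR^2}{k}+\frac{\delta R^q}{k^{q/2}}\qquad\text{and}\qquad \frac{LR^2}{k^2}+\frac{\delta R^q}{k^{3q/2-1}} .
\end{equation}
The second estimate stops accumulating errors at $q=2/3$. No lower bounds are given. This leaves open what an oracle of degree $q$ really allows, and how the answer depends on the norm and on the domain.

In this paper we show that the answer is governed by the nonsmooth problem on the same domain. Replace the right-hand side of \eqref{eq:degq} by a general modulus $\omega(\|x-y\|)$ and put
\[
\Phi_k(\eta)=\inf_{1\le m\le k} m\,\omega(\eta/m).
\]
Theorem \ref{th:up} turns any cutting-plane scheme with polynomially decreasing accuracy $\eta_k$ into a method with error $\mathcal{O}(\Phi_k(\eta_k))$. The method knows neither $\omega$ nor $k$. Theorem \ref{th:low} goes the other way: if Lipschitz functions cannot be minimized to accuracy better than $\eta$ in $k$ calls, then for every convex $\omega$ no method guarantees an error below $\Phi_k(\eta)/10$. Both theorems hold in every norm and on every compact convex domain, and neither loses a logarithm.

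In the Euclidean setting of \cite{NGN} we deduce that the minimax error in high dimension is of order $\Phi_k(R/\sqrt k)$ for every modulus, convex or not. The estimates \eqref{eq:old} are the two endpoints $m=1$ and $m=k$ of this formula. The second is optimal for $q\ge1$. For $q<1$ neither is optimal in general, and the minimax rate is
\begin{equation}\label{eq:new}
\frac{LR^2}{k^2}+\frac{MR}{\sqrt k}+\frac{\delta R^q}{k^{q/2}},\qquad M:=L^{\frac{1-q}{2-q}}\delta^{\frac1{2-q}} .
\end{equation}
The last term is caused by the constraints. It is necessary on a cube, its exponent improves to $\frac q2+\frac{1-q}p$ on an $\ell_p$-ball with $p\ge 2$, and it disappears if \eqref{eq:degq} holds on the whole space. Finally, for the $(\delta,L)$-oracle we obtain the rate $\mathcal{O}(LW^2/k^2+\delta)$, where $W$ is the Gaussian width of the domain.

Several special cases were known. Optimal Euclidean rates for H\"older smooth functions go back to \cite{NY,NN}, and universal methods attaining them to \cite{Lan,Nes}. General Euclidean moduli are studied in \cite{ZG}, for convex moduli on the whole space, and in \cite{KVDG}, through the quantity corresponding to $m=k$. Error accumulation for $q=0$ is analysed in \cite{DGN14,DGN13}. When $\omega$ is known, the Euclidean upper bound can also be reached by tuning the intermediate gradient methods of \cite{DGN13}.

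Beyond the Euclidean ball, \cite{MBGM,Log} accelerate level methods whose centers have controlled movement, and \cite{OG} accelerates a volumetric cutting-plane method. We borrow from these works the alternative between a descent step and a cut. We combine it with the level technique of \cite{Lan} and with linear minimization over a small ball, as in \cite{GH}. The new point is that nothing about the scheme is used except its accuracy. Our lower bound builds on the local smoothing of Guzm\'an and Nemirovski \cite{GN}, performed online in the spirit of \cite{KMJB}. Unlike \cite{GN}, it needs neither a smoothing kernel for the norm nor a particular hard family.

\section{Notations and preliminaries}

The space $\E=\R^n$ carries an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. The set $Q=\operatorname{dom}h$ is convex and compact, with diameter $D>0$. If the domain is closed but unbounded, we add to $h$ the indicator of a ball containing a solution. The function $F$ is convex, lower semicontinuous and finite on $Q$. We write $a\asymp b$ if $a$ and $b$ agree up to absolute constant factors. All methods are deterministic, their queries and outputs lie in $Q$, and only oracle calls are counted.

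We denote by $\varepsilon_k(Q)$ the minimax error, after $k$ calls, of minimizing over $Q$ a convex $1$-Lipschitz function on $\E$, when each call returns the value and an arbitrary subgradient. Clearly $\varepsilon_k(Q)\le D$. The following bound is classical \cite{NY}.

\begin{lemma}\label{lem:cube}
If $\|\cdot\|\ge\|\cdot\|_\infty$ and $Q\supseteq[-b,b]^{k+1}\times\{0\}$, then $\varepsilon_k(Q)\ge b$.
\end{lemma}

\begin{proof}
Treat the output as query $k+1$. At the query $x_t$, choose an unused index $i_t\le k+1$ for which $|x_t^{(i_t)}|$ is largest, and let $\sigma_t\in\{\pm1\}$ be the sign of this coordinate. Answer with a piece of $\max_{j\le t}\sigma_jx^{(i_j)}$ that is active at $x_t$. All answers are valid for $\max_{j\le k+1}\sigma_jx^{(i_j)}$. This function is nonnegative at $x_{k+1}$, and its minimum over $Q$ is at most $-b$.
\end{proof}

\begin{definition}\label{def:cut}
A \emph{cutting scheme} on $Q$ of length $N$ and margin $\eta>0$ is a rule that proposes points $z_1,\dots,z_N\in Q$ and receives after each $z_i$ an arbitrary reply $\xi_i$ with $\|\xi_i\|_*\le1$. Each point may depend on the earlier replies. Whatever the replies, it must hold that
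\[
\min_{1\le i\le N}\ip{\xi_i}{z_i-u}\le\eta\qquad\forall u\in Q .
\]
\end{definition}

Replying with subgradients and returning the best point shows that $\varepsilon_N(Q)\le\eta$. Mirror descent and the usual cutting-plane methods are schemes in this sense. We shall use two Euclidean examples.

\begin{example}[Subgradient scheme]\label{ex:sub}
Let $Q$ lie in a Euclidean ball of radius $R$, and let $z_1$ be the projection of its center onto $Q$. Let $z_{i+1}$ be the projection of $z_i-\eta\xi_i$ onto $Q$. If $\ip{\xi_i}{z_i-u}>\eta$, then $\|z_{i+1}-u\|^2<\|z_i-u\|^2-\eta^2$. Hence this is a scheme of margin $\eta=R/\sqrt N$.
\end{example}

\begin{example}[Gaussian width]\label{ex:wid}
Let the norm be Euclidean, and let $W$ be the mean of $\max_{u\in Q}\ip Zu$ for a standard Gaussian vector $Z$. Then $Q$ has a scheme of margin $\eta=7W/N$. Related potentials are used in \cite{LPS}. For a nonempty convex compact set $U\subseteq Q$, consider the Wills functional
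\[
J(U)=(\pi\eta^2/2)^{-n/2}\int \exp\big(-2\dist(x,U)^2/\eta^2\big)\,dx\ \ge1 .
\]
McMullen's inequality states that $J(Q)\le\exp(2W/\eta)$ \cite{McM,Vit}. Start with $U=Q$ and propose the centroid $z$ of the log-concave density proportional to the integrand. The gradient of this density integrates to zero, so $z$ is also the mean of the projection onto $U$. Thus $z\in U$. After the reply $\xi$, replace $U$ by $U'=\{u\in U:\ip\xi{z-u}\ge\eta\}$. If $U'$ is empty, the remaining points are arbitrary.

Suppose that $U'\ne\emptyset$, and let $\nu=\xi/\|\xi\|$. On the half-space $H=\{x:\ip\nu{x-z}\ge0\}$ we have
\[
\dist(x,U')^2\ge\dist(x-\eta\nu,U')^2+\eta^2 .
\]
A half-space containing the centroid of a log-concave probability measure has mass at least $1/e$ \cite{LV}. Splitting the integral along $H$ gives
\[
J(U')\le e^{-2}J(U')+(1-e^{-1})J(U),
\]
that is, $J(U')\le J(U)/(1+e^{-1})$. Since $\ln(1+e^{-1})>2/7$, no point of $Q$ survives $N$ replies.
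\end{example}

\section{Inexact first-order oracle of modulus $\omega$}

A \emph{modulus} is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(tr)\le t^2\omega(r)$ for all $t\ge1$ and $r\ge0$.

\begin{definition}\label{def:or}
An \emph{oracle of modulus $\omega$} for $F$ returns, at any $y\in Q$, an affine function $\ell_y$ such that
\begin{equation}\label{eq:or}
0\le F(x)-\ell_y(x)\le\omega(\|x-y\|)\qquad\forall x\in Q .
\end{equation}
It has \emph{exact values} if always $\ell_y(y)=F(y)$. It is \emph{global} if, in addition, $F$ is convex on $\E$ and \eqref{eq:or} holds for all $x\in\E$.
\end{definition}

\begin{example}
The $(\delta,L)$-oracle has the convex modulus $\frac L2r^2+\delta$. The oracle of degree $q$ has exact values and the modulus $\frac L2r^2+\delta r^q$, which is convex for $q\ge1$. Sums of H\"older smooth functions correspond to $\sum_i\delta_ir^{q_i}$ with $q_i\in[1,2]$.
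\end{example}

Let $\cR_k(h)$ be the minimax value of $f(\hat x)-f^*$ for methods that know $\omega$ and $h$ and output $\hat x$ after $k$ calls. The worst case is taken over all $F$ and all answers satisfying \eqref{eq:or}. Restricting to oracles with exact values, or to global oracles, defines $\cR_k^{\rm ex}(h)$ and $\cR_k^{\rm gl}(h)$. Thus $\cR_k^{\rm gl}\le\cR_k^{\rm ex}\le\cR_k$. We write $Q$ in place of $h$ when $h$ is the indicator of $Q$. For $s\in[0,1]$ we set
\[
\Phi_k^s(\eta)=\inf\{m\,\omega(\eta/m):\ m>0,\ s\le m\le k\},\qquad \Phi_k=\Phi_k^1 .
\]
This quantity is nondecreasing in $\eta$ and $s$, and nonincreasing in $k$. Also, $\Phi_k(\eta)\ge\omega(0)$.

\begin{lemma}\label{lem:phi}
\emph{(i)} For $t\ge1$ we have $\Phi_k^s(t\eta)\le t^2\Phi_k^s(\eta)$ and $\Phi_k^s(\eta)\le t\,\Phi_{tk}^s(\eta)$. If $ts\le1$, then $\Phi_k^{ts}(\eta)\le t\,\Phi_k^s(\eta)$.

\emph{(ii)} Let $\omega(r)=\frac L2r^2+\delta r^q$, and let $M$ be as in \eqref{eq:new}. Then
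\[
\Phi_k^s(\eta)\asymp
\begin{cases}
L\eta^2/k+\delta\eta^qk^{1-q}, & 1\le q\le2,\\
L\eta^2/k+M\eta+\delta\eta^qs^{1-q}, & 0\le q<1 .
\end{cases}
\]
\end{lemma}

\begin{proof}
Let $\chi(m)=m\,\omega(\eta/m)$. The first inequality in (i) is immediate. The other two hold because $\chi(m')\le t\chi(m)$ whenever $1/t\le m'/m\le t$.

In (ii) we have $\chi(m)=L\eta^2/(2m)+\delta\eta^qm^{1-q}$. For $q\ge1$ this is smallest at $m=k$. Let $q<1$ and $L,\delta>0$, since the case $L\delta=0$ is immediate. At $m_0=\eta(L/\delta)^{1/(2-q)}$ the two summands equal $M\eta/2$ and $M\eta$. The first decreases in $m$ and the second increases. Hence, on $[s,k]$, the function $\chi$ is at least each of $M\eta/2$, $L\eta^2/(2k)$ and $\delta\eta^qs^{1-q}$. Evaluating $\chi$ at the point of $[s,k]$ nearest to $m_0$ gives the upper bound.
\end{proof}

\section{Fast inexact cutting-plane method}

Suppose that a cutting scheme of length $N$ and margin $\eta_N$ is given for each $N$. After a call at $y$ we record $\tilde f(y)=\ell_y(y)+h(y)$, which satisfies
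\begin{equation}\label{eq:val}
\tilde f(y)\le f(y)\le\tilde f(y)+\omega(0).
\end{equation}
The method keeps a point $y$ and a lower bound $\underline f$ on $f^*$.

\medskip
\noindent\textbf{Algorithm 1} (Fast inexact cutting-plane method, FI-CPM).
\begin{enumerate}
\item Given an integer $T\ge1$, call the oracle at the point $z$ proposed by the scheme of length $1$. Let $y$ minimize $\ell_z+h$, and let $\underline f$ be the minimum value. Call the oracle at $y$.
\item[] For $N=2,4,8,\dots$, perform $T$ times the \emph{phase} consisting of steps 2 and 3:
\item Set $\eta=\eta_N$, $\bar y=y$ and $\lambda=(\underline f+\tilde f(y))/2$. Start the scheme of length $N$ afresh, and let $z$ be its first point.
\item For $m=1,2,4,\dots,N$, set $v=\bar y$ and repeat (a)--(c) until $m$ descent steps have been made with this $m$. Then call the oracle at $v$, and set $y=v$ if $\tilde f(v)<\tilde f(y)$.
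\begin{enumerate}
\item Call the oracle at $x=v+(z-v)/m$. Compute
\[
b=\min\{\ell_x(u)+h(u):\ \|u-z\|\le\eta\}
\]
and a minimizer $w$.
\item \emph{Descent step.} If $b\le\lambda$, replace $v$ by $v^+=v+(w-v)/m$.
\item \emph{Cut.} If $b>\lambda$, give the scheme the reply $\xi$ of Lemma \ref{lem:step}. If this is its $N$th reply, set $\underline f=\lambda$ and end the phase. Otherwise let $z$ be its next point.
\end{enumerate}
\end{enumerate}

\subsection{Convergence analysis}

Each call in step 3(a) provides both a descent estimate and a cut.

\begin{lemma}\label{lem:step}
In step 3(a), the point $v^+=v+(w-v)/m$ satisfies
\begin{equation}\label{eq:desc}
f(v^+)\le\Big(1-\frac1m\Big)f(v)+\frac bm+\omega(\eta/m).
\end{equation}
Moreover, there is a vector $\xi$ with $\|\xi\|_*\le1$ such that $\ip\xi{z-u}>\eta$ whenever $\ell_x(u)+h(u)<b$.
\end{lemma}

\begin{proof}
Since $z\in Q$, the value $b$ is finite and $w\in Q$. We have $v^+-x=(w-z)/m$, so \eqref{eq:or} gives
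\[
f(v^+)\le\ell_x(v^+)+h(v^+)+\omega(\eta/m).
\]
Convexity of $\ell_x+h$ and the bound $\ell_x(v)+h(v)\le f(v)$ now give \eqref{eq:desc}.

The convex set $S=\{u:\ell_x(u)+h(u)<b\}$ is disjoint from the ball of radius $\eta$ around $z$. If $S$ is empty, take $\xi=0$. Otherwise, separation gives $\xi$ with $\|\xi\|_*=1$ and $\ip\xi{z-u}\ge\eta$ on $S$. For $u\in S$ and small $t>0$, the point $u+t(z-u)$ lies in $S$, because $h(z)<\infty$. Hence $(1-t)\ip\xi{z-u}\ge\eta$, and the inequality is strict.
\end{proof}

\begin{theorem}\label{th:up}
Let $(\eta_N)$ be nonincreasing, with $\eta_N\le K\eta_{2N}$ for all $N$, and take $T=\lceil\log_{4/3}(4K^2)\rceil$. Let $F$ have an oracle of any modulus $\omega$. Then, after any number $k\ge2$ of calls, the current point of FI-CPM satisfies
\begin{equation}\label{eq:up}
f(y)-f^*\le C_K\,\Phi_k(\eta_k),
\end{equation}
where $C_K$ depends only on $K$. If the oracle is global, $\Phi_k$ can be replaced by $\Phi_k^0$.
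\end{theorem}

\begin{proof}
We first check that $\underline f\le f^*$ throughout. This holds after step 1. Suppose that a phase ends with $N$ cuts. By Lemma \ref{lem:step}, a point $u$ with $f(u)\le\lambda$ would satisfy $\ip{\xi_i}{z_i-u}>\eta$ for all $i\le N$, contrary to Definition \ref{def:cut}. Hence $\lambda\le f^*$.

Put $G=\max\{\tilde f(y)-\underline f,\,0\}$. Consider one phase, and let $G$ and $G^+$ be the values before and after it. At its start,
\[
\tilde f(\bar y)-\lambda=\lambda-\underline f\le G/2 .
\]
If the phase ends with $N$ cuts, then $G^+\le G/2$. Otherwise all the descent steps are completed. For each $m$, inequalities \eqref{eq:desc} and \eqref{eq:val} show that the final point $v$ satisfies
\[
f(v)-\lambda\le\Big(1-\frac1m\Big)^m\big(f(\bar y)-\lambda\big)+m\,\omega(\eta/m)
\le\frac G4+\frac{\omega(0)}2+m\,\omega(\eta/m).
\]
Rounding a real $m\in[1,N]$ up to a power of two at most doubles $m\,\omega(\eta/m)$. At the end of the phase, $\tilde f(y)\le f(v)$ for each of these final points. Since $\omega(0)\le\Phi_N(\eta_N)$, in both cases we get
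\begin{equation}\label{eq:phase}
G^+\le\tfrac34G+\tfrac52\,\Phi_N(\eta_N).
\end{equation}
A phase contains at most $N$ cuts, $2N-1$ descent steps and $1+\log_2N$ further calls. So it uses at most $4N$ calls.

Let $\phi_j=\Phi_{2^j}(\eta_{2^j})$. Lemma \ref{lem:phi}(i) gives $\phi_{j-1}\le2K^2\phi_j$. Let $G_0$ be the value of $G$ after step 1, and let $G_j$ be its value after the phases with $N=2^j$. A scheme of length $1$ proposes a point within distance $\eta_1$ of all of $Q$, so $G_0\le\omega(\eta_1)=\phi_0$. By \eqref{eq:phase} and the choice of $T$,
\[
G_j\le\frac{G_{j-1}}{4K^2}+10\phi_j ,
\]
and induction gives $G_j\le20\phi_j$. This stage is reached within $8T2^j$ calls. As $\tilde f(y)$ never increases, from then on we have $f(y)-f^*\le G_j+\omega(0)\le21\phi_j$.

Given $k\ge2$, take the largest $j\ge 0$ with $8T2^j\le k$, or $j=0$ if there is none. With $i=\lceil\log_2(16T)\rceil$ we have $k\le2^{i+j}$. Therefore
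\[
\phi_j\le(2K^2)^i\phi_{i+j}\le(2K^2)^i\,\Phi_k(\eta_k),
\]
which proves \eqref{eq:up}.

Finally, let the oracle be global. The convex function $F-\ell_y$ vanishes at $y$. Applying \eqref{eq:or} at $y+(x-y)/t$ shows that \eqref{eq:or} also holds with the modulus
\[
\bar\omega(r)=\inf_{0<t\le1}t\,\omega(r/t).
\]
The method does not depend on the modulus, and $\Phi_k$ computed for $\bar\omega$ equals $\Phi_k^0$ computed for $\omega$.
\end{proof}

\begin{remark}
The assumption on $(\eta_N)$ holds for every polynomial rate, and dropping it costs only a logarithm. Take a single scheme with $\eta\le D$ and $N$ a power of two, perform step 1 at any $z\in Q$, and repeat the phase. We have $G_0\le\omega(D)\le N(D/\eta)^2\Phi_N(\eta)$. By \eqref{eq:phase}, the error is at most $12\Phi_N(\eta)$ after $\mathcal{O}(N\log(2ND/\eta))$ calls.
\end{remark}

\begin{remark}
In the Euclidean norm, step 3(a) is a proximal step. Unless $w$ minimizes $\ell_x+h$ on all of $Q$, we have $w=\operatorname{prox}_{\alpha h}(z-\alpha\nabla\ell_x)$ for some $\alpha>0$ with $\|w-z\|=\eta$. One can then take $\xi=(z-w)/\eta$, and the scheme of Example \ref{ex:sub} just replaces $z$ by $w$.
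\end{remark}

\begin{remark}
Suppose that values are exact but gradients have an error of norm at most $\gamma$, as in Examples 1--3 of \cite{NGN}. Then the lower bound $0$ in \eqref{eq:or} becomes $-\gamma\|x-y\|$. This adds $\gamma D/m$ to \eqref{eq:desc} and weakens $\underline f\le f^*$ to $\underline f\le f^*+\gamma D$. The rest of the proof applies with $\phi_j+\gamma D$ in place of $\phi_j$. So \eqref{eq:up} acquires a term $\mathcal{O}(\gamma D)$, which does not grow with $k$.
\end{remark}

\subsection{Lower complexity bounds}

We now turn any method for the oracle \eqref{eq:or} into a method for Lipschitz functions. This requires a smooth maximum to which arguments can be appended without changing earlier answers. Let $\varphi(t)=t$ for $t\ge0$ and $\varphi(t)=e^t-1$ for $t\le0$. Define
\[
\mu(a,b)=b+\varphi(a-b),\qquad S_1(a_1)=a_1,\qquad S_j(a_1,\dots,a_j)=\mu\big(a_1,S_{j-1}(a_2,\dots,a_j)\big).
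\]

\begin{lemma}\label{lem:S}
The function $S_j$ is convex and continuously differentiable, and it has the following properties.
\begin{enumerate}
\item[(i)] $\max_ia_i-(j-1)\le S_j(a)\le\max_ia_i$.
\item[(ii)] If $a_t\ge a_i$ for all $i>t$, then $S_j(a)=S_t(a_1,\dots,a_t)$ and $\nabla S_j(a)=(\nabla S_t(a_1,\dots,a_t),0)$.
\item[(iii)] $S_j(a+v)-S_j(a)-\ip{\nabla S_j(a)}v\le2\min\{\|v\|_\infty^2,\|v\|_\infty\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\mu$ is convex and continuously differentiable, with nonnegative partial derivatives that sum to one. By induction, $S_j$ has the same properties. In particular it is $1$-Lipschitz for $\|\cdot\|_\infty$, which gives the second bound in (iii).

Part (i) follows from $\max\{a,b\}-1\le\mu(a,b)\le\max\{a,b\}$. If $a\ge b$, then $\mu(a,b)=a$ and $\nabla\mu(a,b)=(1,0)$. Together with the upper bound in (i) and the chain rule, this gives (ii).

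For the first bound in (iii), fix $v$ with $\|v\|_\infty=1$. We show by induction that $g(t)=S_j(a+tv)$ has a Lipschitz derivative, with $g''\le4$ almost everywhere. This is clear for $j=1$. Let $g_1$ be the corresponding function for the last $j-1$ coordinates. Put $d(t)=a_1+tv_1-g_1(t)$ and $\theta(t)=\varphi'(d(t))\in(0,1]$. Then $g'=(1-\theta)g_1'+\theta v_1$ and $|d'|\le2$. Since $\ln\varphi'$ is $1$-Lipschitz, we have $|\theta'|\le\theta|d'|$ almost everywhere. Hence
\[
g''=(1-\theta)g_1''+\theta'd'\le4(1-\theta)+4\theta=4 .
\]
Integrating twice completes the proof.
\end{proof}

\begin{theorem}\label{th:low}
For every norm, every $Q$, every modulus $\omega$ and every $0<\eta\le\varepsilon_k(Q)$,
\begin{equation}\label{eq:low}
\cR_k^{\rm ex}(Q)\ge\tfrac18\,\Phi_k^{\eta/D}(\eta),\qquad \cR_k^{\rm gl}(Q)\ge\tfrac18\,\Phi_k^0(\eta).
\end{equation}
If $\omega$ is convex, then also $\cR_k(Q)\ge\frac1{10}\Phi_k(\eta)$.
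\end{theorem}

\begin{proof}
Let $P=\Phi_k^{\eta/D}(\eta)$, which we may assume positive. Put $\tau=\eta/(2k)$ and $c=P/(4\eta)$. Let $\mathcal M$ be a method with $k$ calls and worst-case error $\mathcal E$ on oracles with exact values. We use it to minimize a convex $1$-Lipschitz function $g$ over $Q$.

When $\mathcal M$ queries $x_t$, we call the oracle of $g$. It gives an affine $1$-Lipschitz function $a_t\le g$ with $a_t(x_t)=g(x_t)$. We answer $\mathcal M$ with the tangent at $x_t$ of
\[
F_t(x)=c\tau\,S_t\big(a_1(x)/\tau,\dots,a_t(x)/\tau\big).
\]
We return the output $x_{k+1}$ of $\mathcal M$. For the analysis only, define $a_{k+1}$ in the same way and put $F=F_{k+1}$.

For $i>t$ we have $a_i(x_t)\le g(x_t)=a_t(x_t)$. By Lemma \ref{lem:S}(ii), every answer given to $\mathcal M$ is therefore the exact tangent of $F$. By Lemma \ref{lem:S}(iii), with $r=\|x-y\|$,
\begin{equation}\label{eq:breg}
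0\le F(x)-F(y)-\ip{\nabla F(y)}{x-y}\le2c\min\Big\{\frac{r^2}\tau,\,r\Big\}\le P\min\Big\{\frac{kr^2}{\eta^2},\,\frac r\eta\Big\}.
\end{equation}
If $\eta/k\le r\le D$, the choice $m=\eta/r$ in the definition of $P$ gives $Pr/\eta\le\omega(r)$. If $0<r<\eta/k$, then
\[
Pkr^2/\eta^2\le(kr/\eta)^2\,\omega(\eta/k)\le\omega(r).
\]
So the tangents of $F$ form an oracle of modulus $\omega$ on $Q$, and the guarantee of $\mathcal M$ applies to $F$. Lemma \ref{lem:S}(i) now yields
\[
c\,\big(g(x_{k+1})-k\tau\big)\le F(x_{k+1})\le\min_QF+\mathcal E\le c\min_Qg+\mathcal E .
\]
We have minimized every such $g$ to accuracy $k\tau+\mathcal E/c$ with $k$ calls. Hence $\eta\le\eta/2+\mathcal E/c$, that is, $\mathcal E\ge P/8$.

With $P=\Phi_k^0(\eta)$, the right-hand side of \eqref{eq:breg} is at most $\omega(r)$ for all $r$. The oracle is then global, and the same argument proves the second inequality in \eqref{eq:low}.

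Finally, let $\omega$ be convex. For $0<m<1$ we have $\omega(\eta)\le m\,\omega(\eta/m)+\omega(0)$, so $\Phi_k(\eta)\le\Phi_k^0(\eta)+\omega(0)$. Take an affine function $a$ that maps $Q$ onto $[0,1]$. The answer $\ell_y\equiv0$ is valid both for $\omega(0)a$ and for $\omega(0)(1-a)$. At any output, the errors for these two functions add up to $\omega(0)$. Thus $\omega(0)\le2\cR_k(Q)$, and \eqref{eq:low} gives $\Phi_k(\eta)\le10\cR_k(Q)$.
\end{proof}

\section{Optimal rates}

Together, the two theorems show that FI-CPM inherits the optimality of its cutting scheme.

\begin{corollary}\label{cor:gen}
Let the assumptions of Theorem \ref{th:up} hold, and let $h$ be the indicator of $Q$. Suppose that $\eta_k\le A\,\varepsilon_k(Q)$ for some $k\ge2$. Then FI-CPM is minimax optimal after $k$ calls, up to the factor $10A^2C_K$, for all convex moduli at once, and
\[
\tfrac1{10}\,\Phi_k(\varepsilon_k(Q))\le\cR_k(Q)\le A^2C_K\,\Phi_k(\varepsilon_k(Q)).
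\]
For global oracles the same holds for every modulus, with $\cR_k^{\rm gl}$ and $\Phi_k^0$.
\end{corollary}

\begin{proof}
Combine Theorems \ref{th:up} and \ref{th:low} with Lemma \ref{lem:phi}(i).
\end{proof}

For instance, suppose that the optimal Lipschitz rate on $Q$ is $k^{-a}$ and that a cutting scheme attains it. Then the optimal rate for degree $q\ge1$ is $Lk^{-1-2a}+\delta k^{1-q-aq}$. For the $(\delta,L)$-oracle it is $Lk^{-1-2a}+\sqrt{L\delta}\,k^{-a}+\delta$.

In the rest of the paper the norm in \eqref{eq:or} is Euclidean.

\subsection{The minimax rate for every degree}

\begin{corollary}\label{cor:euc}
Let $2\le k<n$, and let $h$ range over the functions whose domain lies in a ball of radius $R$. For every modulus,
\[
\sup_h\cR_k^{\rm ex}(h)\asymp\sup_h\cR_k(h)\asymp\Phi_k(R/\sqrt k),
\]
and FI-CPM with the subgradient scheme attains this rate. For the oracle of degree $q$, the rate is the second expression in \eqref{eq:old} if $q\ge1$, and it is \eqref{eq:new} if $q<1$. For global oracles of degree $q<1$, the minimax rate is $LR^2/k^2+MR/\sqrt k$.
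\end{corollary}

\begin{proof}
The upper bounds follow from Theorem \ref{th:up} and Example \ref{ex:sub}. For the lower bounds, take $Q=[-b,b]^{k+1}\times\{0\}$ with $b=R/\sqrt{k+1}$. Since $\omega$ is nondecreasing, an oracle of modulus $\omega$ for $\|\cdot\|_\infty$ is also one for the Euclidean norm. We may therefore apply Theorem \ref{th:low} in the norm $\|\cdot\|_\infty$. In that norm $D=2b$, and $\varepsilon_k(Q)\ge b$ by Lemma \ref{lem:cube}. Using Lemma \ref{lem:phi}(i), we get
\[
\cR_k^{\rm ex}(Q)\ge\tfrac18\Phi_k^{1/2}(b)\ge\tfrac1{32}\Phi_k(R/\sqrt k),\qquad
\cR_k^{\rm gl}(Q)\ge\tfrac1{16}\Phi_k^0(R/\sqrt k).
\]
The explicit rates follow from Lemma \ref{lem:phi}(ii).
\end{proof}

\begin{remark}
For every $q<1$ the gain over \eqref{eq:old} can be a power of $k$. If $L=R=1$ and $\delta=k^{q-2}$, the two estimates in \eqref{eq:old} are of order $k^{-1}$ and $k^{-1-q/2}$, whereas \eqref{eq:new} is of order $k^{-3/2}$. The value $q=2/3$ plays no role in the minimax rate.
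\end{remark}

\subsection{Acceleration without error accumulation}

By \cite{DGN14}, no method has a dimension-free rate $\mathcal{O}(LR^2/k^2+\delta)$ for the $(\delta,L)$-oracle. The next result locates the obstruction in the size of the domain.

\begin{corollary}\label{cor:wid}
Let $Q$ have Gaussian width $W$, and let $F$ have a $(\delta,L)$-oracle. For all $k\ge2$, FI-CPM with the scheme of Example \ref{ex:wid} satisfies
\begin{equation}\label{eq:wid}
f(y)-f^*\le C\Big(\frac{LW^2}{k^3}+\frac{\sqrt{L\delta}\,W}k+\delta\Big)\le2C\Big(\frac{LW^2}{k^2}+\delta\Big),
\end{equation}
where $C$ is an absolute constant. Conversely, suppose that for some $k$ and $A,B>0$ we have $\cR_k(Q)\le AL/k^2+B\delta$ for all $L,\delta>0$. Then $\varepsilon_k(Q)\le12\sqrt{AB}/k$.
\end{corollary}

\begin{proof}
For \eqref{eq:wid}, use Theorem \ref{th:up} with $\eta_k=7W/k$ and Lemma \ref{lem:phi}(ii) with $q=0$. For the converse, \eqref{eq:low} and the arithmetic-geometric mean inequality give $\cR_k(Q)\ge\frac18\sqrt{2L\delta}\,\varepsilon_k(Q)$. Now take $\delta=AL/(Bk^2)$.
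\end{proof}

\begin{remark}
The feasible set in the experiments of \cite{NGN} is an $\ell_1$-ball. For radius $R$ it has $W\le R\sqrt{2\ln(2n)}$, and Lemma \ref{lem:cube} gives $\varepsilon_k(Q)\ge R/(k+1)$ for $k<n$. By Theorem \ref{th:low}, the first bound in \eqref{eq:wid} is then optimal for convex problems on this set, up to a factor $\mathcal{O}(\ln n)$. For exact oracles, the rate $k^{-3}$ on this set is due to \cite{MBGM,Log}, up to logarithms.
\end{remark}

\subsection{Degrees below one and the shape of the domain}

With exact values, the lower limit for $m$ is $1$ on a cube and $0$ for global oracles. The $\ell_p$-balls realize limits in between.

\begin{theorem}\label{th:lp}
Let $2\le p<\infty$ and $Q=\{x:\|x\|_p\le\rho\}$ with $\rho=Rn^{1/p-1/2}$, so that $Q$ is inscribed in the Euclidean ball of radius $R$. Let $k\ge2$, $\eta=R/\sqrt k$ and $s=k^{-1/p}$. For every modulus,
\[
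\cR_{2k+2}^{\rm ex}(Q)\le C_p(\ln k)^{1/p}\,\Phi_k^s(\eta)\quad\text{for all }n,\qquad
\cR_k^{\rm ex}(Q)\ge\tfrac1{48}\,\Phi_k^s(\eta)\quad\text{for }n=k+1,
\]
where $C_p$ depends only on $p$.
\end{theorem}

\begin{proof}
For $n=k+1$, the set $Q$ contains $[-b,b]^n$ with $b=R/\sqrt n$, and its diameter in $\|\cdot\|_\infty$ is $2bn^{1/p}$. As in Corollary \ref{cor:euc}, we get $\cR_k^{\rm ex}(Q)\ge\frac18\Phi_k^{s'}(b)$ with $s'=n^{-1/p}/2\ge s/3$. Lemma \ref{lem:phi}(i) gives the lower bound.

For the upper bound, FI-CPM with $k$ calls covers the range $1\le m\le k$. We cover $m\le1$ by a mirror descent method with $k+2$ calls, and return the better of the two results.

Call the oracle at $0$. We may assume that $\omega(R)>0$, since otherwise $F=\ell_0$ on $Q$. On the interior of $Q$, put
\[
\psi(x)=\frac{\|x\|_p^p}{\rho^p},\qquad B(x)=-\ln(1-\psi(x)),\qquad
\Psi(x)=\frac{\|x\|^2}{2R^2}+\frac{B(x)}{\ln k}+\frac{\ell_0(x)}{\omega(R)} .
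\]
Write $V_\Psi(x,z)=\Psi(x)-\Psi(z)-\ip{\nabla\Psi(z)}{x-z}$, and define $V_B$ and $V_\psi$ likewise. Let $z_1$ minimize $\Psi$. For $i=1,\dots,k$, let $z_{i+1}$ minimize $\ell_{z_i}$ over $\{x:V_\Psi(x,z_i)\le3/k\}$. The method returns the best of $z_1,\dots,z_{k+1}$.

Let $x^*$ be a solution and $u=(1-1/k)x^*+z_1/k$. Convexity of $\psi$ gives $\ip{\nabla B(z_1)}{x^*-z_1}\le1$ and $B(u)\le B(z_1)+\ln k$. Since $\nabla\Psi(z_1)=0$, the first of these inequalities yields
\[
\ell_0(z_1)-\ell_0(x^*)\le\Big(\frac14+\frac1{\ln k}\Big)\omega(R)\le2\omega(R).
\]
Also, $\ell_0(x^*)\le F(x^*)\le F(z_1)\le\ell_0(z_1)+\omega(R)$. Therefore
\begin{equation}\label{eq:u}
F(u)-f^*\le\frac{3\omega(R)}k,\qquad V_\Psi(u,z_1)=\Psi(u)-\Psi(z_1)\le\frac12+1+1<3 .
\end{equation}
If some $\ell_{z_i}$ is constant, then $z_i$ is optimal. Otherwise each constraint is active, and $\nabla\Psi(z_{i+1})=\nabla\Psi(z_i)-t_i\nabla\ell_{z_i}$ with $t_i>0$. It follows that
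\[
V_\Psi(u,z_i)-V_\Psi(u,z_{i+1})=\frac3k+t_i\big(\ell_{z_i}(z_{i+1})-\ell_{z_i}(u)\big).
\]
Summing over $i$ and using \eqref{eq:u}, we find consecutive points $z=z_i$ and $w=z_{i+1}$ with $\ell_z(w)\le\ell_z(u)\le F(u)$. They satisfy $\|w-z\|^2\le6\eta^2$ and $V_B(w,z)\le\epsilon:=3(\ln k)/k$.

We claim that, for a constant $A_p\ge1$ depending only on $p$,
\begin{equation}\label{eq:room}
z+(w-z)/m\in Q\qquad\text{whenever}\qquad s_1:=\min\{1,A_p\epsilon^{1/p}\}\le m\le1 .
\end{equation}
This is clear if $s_1=1$, so assume $s_1<1$. Then $\epsilon<1$. Put
\[
\sigma=1-\psi(z),\qquad \alpha=\ip{\nabla\psi(z)}{w-z}/\sigma,\qquad \beta=V_\psi(w,z)/\sigma .
\]
Then
\[
V_B(w,z)=\beta+\big[-\ln(1-\alpha-\beta)-(\alpha+\beta)\big].
\]
The bracket is nonnegative, and it is at least $(\alpha+\beta)^2/2$ when $\alpha+\beta\ge0$. Hence $0\le\beta\le\epsilon$ and $\alpha\le\sqrt{2\epsilon}$.

Next, the quantities $|a+t|^p-|a|^p-p|a|^{p-2}at$ and $|a|^{p-2}t^2+|t|^p$ agree up to factors depending only on $p$. Indeed, by homogeneity it suffices to take $a\in\{0,1\}$. Their ratio is then continuous and positive for $t\ne0$, with finite positive limits at $0$ and $\pm\infty$. Summing over the coordinates gives $V_\psi(z+(w-z)/m,z)\le A_p'm^{-p}V_\psi(w,z)$ for some constant $A_p'$. Thus
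\[
\psi\big(z+(w-z)/m\big)\le1-\sigma+\sigma\Big(\frac{\sqrt{2\epsilon}}m+\frac{A_p'\epsilon}{m^p}\Big).
\]
Since $\sqrt\epsilon\le\epsilon^{1/p}$, the expression in parentheses is at most $\sqrt2/A_p+A_p'/A_p^p$. This is at most $1$ for large $A_p$, which proves \eqref{eq:room}.

Let $s_1\le m\le1$. The convex function $F-\ell_z$ vanishes at $z$, so \eqref{eq:room} and \eqref{eq:or} give
\[
F(w)-\ell_z(w)\le m\,\omega(\|w-z\|/m)\le6m\,\omega(\eta/m).
\]
Moreover, $s_1\ge s\ge k^{-1/2}$, so $\omega(R)\le km^2\omega(\eta/m)$. With \eqref{eq:u}, we get $F(w)-f^*\le9m\,\omega(\eta/m)$. The better of the two methods therefore has error $\mathcal{O}(\Phi_k^{s_1}(\eta))$. Lemma \ref{lem:phi}(i) and the bound $s_1/s\le A_p(3\ln k)^{1/p}$ complete the proof.
\end{proof}

\begin{remark}
By Lemma \ref{lem:phi}(ii), for $q<1$ the dimension-free minimax rate on these balls is
\[
\frac{LR^2}{k^2}+\frac{MR}{\sqrt k}+\frac{\delta R^q}{k^{\,q/2+(1-q)/p}},
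\]
up to a factor $\mathcal{O}_p((\ln k)^{1/p})$. For $q=0$ this shows what the exact values required in \cite{NGN} are worth. They remove the error floor $\delta$ on each of these balls, but not on a high-dimensional cube.
\end{remark}

\begin{remark}
Three points are not settled here. We do not prove that every domain has a cutting scheme with margin of order $\varepsilon_k(Q)$, so this remains a hypothesis in Corollary \ref{cor:gen}; the other results do not use it. The lower bounds concern deterministic methods. We also do not know whether the logarithm in Theorem \ref{th:lp} is necessary.
\end{remark}

\end{document}
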